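\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\newtheorem{lem}{Lemma}[section]
\newtheorem{Rmq}{Remark}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\begin{document}

\begin{center}
{\Large\textbf{Admissible rank tests asymptotically match any $k$-sample test on smooth alternatives with a given pooled law}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We consider testing the equality of $k$ atomless distributions from samples of comparable sizes. Given any test of level $\alpha$ and any pooled distribution, we construct a non-randomized rank test of level $\alpha$ that is exactly admissible among all tests. On the real line, its power falls short of that of the given test by at most a negative power of the sample size, uniformly over the alternatives that have this pooled distribution and whose comparison densities lie in a H\"older ball of order $s>1$. For $s\le1$ a vanishing loss is impossible in general, even for inadmissible rank tests. If the given test is itself a rank test, one construction serves all pooled distributions. With ranks taken along a space-filling curve, the result holds on $[0,1]^d$ for $s>d(d+1)/2$ and pooled densities bounded above and below. A version for local alternatives holds on every complete separable metric space.

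\section{Introduction}

\noindent The classical ways of deciding whether $k$ samples on the real line share one distribution are rank tests: those of Kruskal and Wallis \cite{kw}, Kiefer \cite{kiefer}, Scholz and Stephens \cite{ss}, and the likelihood-ratio tests of Zhang and Wu \cite{zw}. Their null distributions do not depend on the common continuous law. Kernel tests (\cite{hbm},\cite{gretton}) use more than the ranks and apply on general spaces. Balogoun, Nkiet and Ogouyandjou \cite{bno} extended the kernel Fisher discriminant test to $k$ samples, and reported simulations in which it beats the tests of \cite{zw}. This raises a general question. Given a powerful test, is there a rank test that is as powerful, and that no test of any kind can outperform?

The second requirement is admissibility among all tests, and for rank tests the question goes back to Lehmann \cite{lehmann}. General complete class theorems do not answer it, because an admissible improvement of a rank test need not be a rank test. In estimation, invariance under increasing maps does conflict with admissibility (Brown \cite{brown}). The half-space argument of Birnbaum \cite{birnbaum} and Stein \cite{stein} applies to supremum statistics such as Smirnov's, the theory of Matthes and Truax \cite{mt} applies to multinomial data, and Li \cite{li} has studied several particular tests. As for the first requirement, ranks are asymptotically sufficient along fixed local directions \cite{hs} and in the Bahadur sense \cite{hajek}. These two results give neither uniformity over a nonparametric ball nor admissibility at a finite sample size.

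We show that both requirements can be met: admissibility exactly, and power up to an error that vanishes uniformly over smooth alternatives with a given pooled law. No regularity is asked of the test to be matched. We also find the smoothness that this requires on the line. The threshold is $1$, whereas it is $1/2$ for the equivalence of density estimation and white noise (\cite{nussbaum},\cite{bz}). We do not decide whether the classical tests are themselves admissible.

The difficulty is that the half-space argument gives a rank test only after maximizing over positions of the observations, and an unrestricted maximization forgets where each observation lies. We restrict it by means of the runs of Wald and Wolfowitz \cite{ww}: no interval may hold too many runs. This restriction survives the deletion and repetition of observations, so it preserves admissibility. Under the null hypothesis it is nearly tight on every interval, so it locates each observation to within about $n^{-1/2}$.

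Section 2 fixes the notation. Section 3 defines the tests and states the main theorems. Section 4 compares their power with that of kernel and classical tests. The proofs are given in Section 5.

\section{Preliminary notions}

\noindent We observe $k\ge2$ independent i.i.d. samples $\{X^{(j)}_1,\dots,X^{(j)}_{n_j}\}$ with laws $\P_1,\dots,\P_k$ on a space $\mathcal X$. Put $n=\sum_jn_j$, $p_j=n_j/n$ and $L=\log n$. The following assumptions hold throughout.

\bigskip

\noindent$(\mathscr A_1):$ $\mathcal X$ is a complete separable metric space and the $\P_j$ are atomless;

\bigskip

\noindent$(\mathscr A_2):$ $k$ is fixed and $p_j\ge\rho$ for all $j$, where $\rho>0$ is fixed.

\bigskip

\noindent The null hypothesis $\mathscr H_0$ is $\P_1=\dots=\P_k$, and the alternatives are all other $k$-tuples of atomless laws. A test is a measurable function of the data with values in $[0,1]$. A test $\psi$ is \emph{admissible} if every test $\psi'$ with $\E\psi'\le\E\psi$ under $\mathscr H_0$ and $\E\psi'\ge\E\psi$ under all alternatives has the same power function as $\psi$.

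Fix a Borel injection $\kappa:\mathcal X\to\R$, which is the identity when $\mathcal X=\R$. Order the pooled observations by their values of $\kappa$, and let $w_i\in\{1,\dots,k\}$ be the label of the sample that contains the $i$-th one. A \emph{rank test} is a function of the word $w=(w_1,\dots,w_n)$. Under $\mathscr H_0$ this word is a uniformly random arrangement of the labels.

The \emph{pooled law} is $\overline\P=\sum_jp_j\P_j$. Let $\overline F$ be the distribution function of $\kappa$ under $\overline\P$. Then $\overline F(\kappa(X_1^{(j)}))$ has a density $1+h_j$ on $[0,1]$, called the comparison density, and
\[
h_j\ge-1,\qquad\int_0^1h_j=0,\qquad\sum_jp_jh_j=0 .
\]
We call any such $h=(h_1,\dots,h_k)$ a \emph{profile}; note that $|h_j|\le1/\rho$. Let $U=(U_1,\dots,U_n)$ be the ordered values of $\overline F\circ\kappa$ on the pooled sample. The map $\overline F\circ\kappa$ has a Borel inverse outside a $\overline\P$-null set. Hence, once $\overline\P$ is fixed, we may regard any test as a function of the transformed observations, and write $\E_h$ and $\Pr_h$ for their law. The null hypothesis is $h=0$. The power of a rank test depends on $h$ and not on $\overline\P$.

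We fix $\alpha\in(0,1)$. Unless stated otherwise, $C$ denotes constants that depend only on $k,\rho,\alpha$, and $n$ is larger than such a constant.

\section{The $k$-sample problem}

\noindent We first define a family of rank tests. We then state that all its members are admissible and that one of them matches any given test.

\subsection{Test statistic}

\noindent Give the label $1$ one colour and all other labels a second colour. For $i\le l$, let $r(i,l)$ be the number of colour changes in $w_i,\dots,w_l$. Put $\nu=2p_1(1-p_1)$ and
\[
G(y)=\nu y+L\sqrt y+L^2 .
\]
A \emph{placement} of $w$ is a sequence $0\le u_1\le\dots\le u_n\le1$ such that
\begin{equation}\label{place}
r(i,l)\le G\big(n(u_l-u_i)\big)\qquad\textrm{for all }i<l .
\end{equation}
A \emph{criterion} is a real-valued convex function $F$ on the vector space of $k$-tuples of finitely supported signed measures on $[0,1]$. We write $F(u,w)$ for its value at the measures $\mu_j=\sum_{i:w_i=j}\delta_{u_i}$.

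Large departures from $\mathscr H_0$ are handled by a scan, in the spirit of \cite{ds}. Put $e_j(a)=\ind\{a=j\}-p_j$. We say that \emph{the scan rejects} if, for some $j$ and some $i\le l$,
\begin{equation}\label{scan}
|e_j(w_i)+\dots+e_j(w_l)|>\sqrt{2L(l-i+1)} .
\end{equation}
To each criterion we attach the non-randomized rank test
\[
\psi_F=\ind\big\{\textrm{the scan rejects, or }F(u,w)>0\textrm{ for some placement }u\textrm{ of }w\big\}.
\]

\subsection{Admissibility and power}

\begin{thm}\label{adm}
For every criterion $F$ and all sample sizes, $\psi_F$ is admissible among all tests. Any sequence of such tests is consistent against every fixed alternative.
\end{thm}

\noindent For $\eta>0$, let $\Theta_n(\eta)$ be the set of profiles such that
\[
|h_j(x)-h_j(y)|\le\eta\,n^{-1/2}\qquad\textrm{for all }j\textrm{ and }|x-y|\le n^{-1/2}.
\]
It contains all $\eta$-Lipschitz profiles. Our main result is the following.

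\begin{thm}\label{main}
Fix a pooled law $\overline\P$ and $\eta\in[n^{-1/2},1]$. For every test $\varphi$ with $\E_0\varphi\le\alpha$ there is a criterion $F$ such that $\psi_F$ has size at most $\alpha$ and
\[
\E_h\psi_F\ \ge\ \E_h\varphi-C\eta^{1/8}(\log n)^3\qquad\textrm{for all }h\in\Theta_n(\eta).
\]
If $\varphi$ is a rank test, the same $F$ serves for every pooled law.
\end{thm}

\noindent The loss cannot vanish for a fixed $\eta$, even if admissibility is dropped.

\begin{thm}\label{sharp}
For every $\eta>0$ there is $c>0$ with the following property. For all large $n$ and every pooled law, there are a test $\varphi$ of level $\alpha$ on the whole of $\mathscr H_0$ and an $\eta$-Lipschitz profile $h$, with $|h_j|\le n^{-1/2}$, such that $\E_h\psi\le\E_h\varphi-c$ for every rank test $\psi$ of level $\alpha$.
\end{thm}

\begin{Rmq}
For a general $\varphi$ the pooled law has to be fixed. Such a test may favour $h$ at one pooled law and $-h$ at another, and ranks carry no information on the pooled law. The level and the admissibility of $\psi_F$ do not depend on this choice.
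\end{Rmq}

\subsection{Computation of the test statistic}

\noindent Since $G$ is increasing, (\ref{place}) is a system of lower bounds on the differences $u_l-u_i$, and the placements of a word form a polytope. For the criterion $|\sum_ie_1(w_i)u_i|-c$, which corresponds to the two-sided Wilcoxon test, $\psi_F$ is computed by the scan and two linear programs. For a general $\varphi$, the criterion comes from the convex program (\ref{dual}) below. That program is very large, and we make no claim that it is practical. The exponents in Theorem \ref{main} have not been optimized.

\section{Power comparison with kernel and classical tests}

\noindent A H\"older ball of order $s$ and radius $M$ consists of the functions whose derivatives up to order $m=\lceil s\rceil-1$ are bounded by $M$, those of order $m$ being $(s-m)$-H\"older with constant $M$. Such a ball does not shrink with $n$, but the scan disposes of its large elements.

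\begin{cor}\label{holder}
Fix $\overline\P$, and consider one of the following families of alternatives with pooled law $\overline\P$.
\begin{enumerate}
\item[(i)] $\mathcal X=\R$, $d=1$, and the $h_j$ lie in a H\"older ball of order $s>1$.
\item[(ii)] $\mathcal X=[0,1]^d$, $\kappa(x)$ is the first time at which the Hilbert curve visits $x$, $\overline\P$ has a density bounded away from $0$ and $\infty$, and the functions $d\P_j/d\overline\P-1$ lie in a H\"older ball of order $s>d(d+1)/2$.
\end{enumerate}
For every test $\varphi$ with $\E_0\varphi\le\alpha$ there is an admissible non-randomized rank test $\psi$ of level $\alpha$ such that, on the whole family,
\[
\E\psi\ge\E\varphi-Cn^{-\beta}(\log n)^4,\qquad\beta=\frac{2s-d(d+1)}{16d(2s+d)} .
\]
Here $C$ and the lower bound on $n$ may also depend on $d$, the ball and the density bounds.
\end{cor}

\noindent By Theorem \ref{sharp}, a vanishing loss is impossible in (i) for $s\le1$. We do not claim that the condition in (ii) is sharp for $d\ge2$. For local alternatives no smoothness is needed.

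\begin{cor}\label{local}
Let $\mathcal X$ satisfy $(\mathscr A_1)$, fix $\overline\P$, and let $\varphi_n$ be any tests with $\E_0\varphi_n\le\alpha$. There are admissible non-randomized rank tests $\psi_n$ of level $\alpha$, consistent against every fixed alternative, such that $\liminf_n(\E\psi_n-\E\varphi_n)\ge0$ along every sequence $d\P_j=(1+n^{-1/2}v_{j,n})\,d\overline\P$ for which $\sum_jp_jv_{j,n}=0$ and the $v_{j,n}$ stay in a compact subset of $L^2(\overline\P)$.
\end{cor}

\begin{Rmq}
Both corollaries apply to the statistic of \cite{bno}, with any kernel, any regularization sequence and any calibration of level $\alpha$, for instance by permutation. (That statistic is nonnegative, so the centred normal limit stated there cannot be used.) For the Anderson--Darling and Zhang--Wu tests, or a kernel test computed on ranks, Corollary \ref{holder}(i) holds for all pooled laws at once. Since one test $\psi$ serves the whole ball, it also inherits any asymptotic minimax or adaptive power guarantee that $\varphi$ has on subsets of the ball.
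\end{Rmq}

\noindent For several classical statistics the criterion is explicit and the comparison extends to all alternatives. Put $e=(e_1,\dots,e_k)$ and
\[
Z_u(x)=n^{-1/2}\sum_ie(w_i)\ind\{u_i\le x\},\qquad x\in[0,1].
\]
Let $Z$ be the rank process, obtained for $u_i=i/n$.

\begin{thm}\label{classical}
Let $T$ be a convex functional on the bounded Borel maps $[0,1]\to\R^k$ that is $K$-Lipschitz for the supremum norm. Let $\varphi=\ind\{T(Z)>c\}$ and $F(u,w)=T(Z_u)-c$. Then
\[
\Pr(\varphi=1,\ \psi_F=0)\le C/n
\]
for all atomless $\P_1,\dots,\P_k$, and under $\mathscr H_0$
\[
\Pr(\varphi=0,\ \psi_F=1)\le\Pr\big(c-CKn^{-1/4}L^{3/2}<T(Z)\le c\big)+C/n .
\]
\end{thm}

\noindent The Kruskal--Wallis and Cram\'er--von Mises tests correspond to
\[
T(z)^2=\sum_jp_j^{-1}\Big(\int_0^1z_j\Big)^2\qquad\textrm{and}\qquad T(z)^2=\sum_jp_j^{-1}\int_0^1z_j^2 .
\]
Their null limit laws are continuous (\cite{kw},\cite{kiefer}). Each therefore agrees, with null probability tending to one, with an admissible rank test that loses at most $C/n$ in power against any alternative.

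\section{Proofs}

\subsection{Preliminary results}

\noindent Call a profile \emph{weak} if $|\int_Ih_j|\le(4/\rho)\sqrt{L|I|/n}$ for all $j$ and all intervals $I\subset[0,1]$. For a closed interval $I$, let $N(I)$ be the number of $U_i$ in $I$, and $R(I)$ the number of colour changes among them. We write $\lambda=n|I|$ and $\omega(\lambda)=\sqrt{L\lambda}+L$.

\begin{lem}\label{l1}
Under $\mathscr H_0$ the scan rejects with probability at most $2k/n^2$. If $h$ is not weak, it rejects with probability at least $1-C/n$.
\end{lem}

\noindent\textit{Proof.} Under $\mathscr H_0$, Hoeffding's inequality for sampling without replacement bounds the probability of each event (\ref{scan}) by $2n^{-4}$. This gives the first claim.

Suppose that $I$ and $j$ violate weakness. Since $|h_j|\le1/\rho$, we have $\lambda>16L$. The variable $S=\sum_{U_i\in I}e_j(w_i)$ is a sum of independent terms, one for each observation. Its variance is at most $\lambda$, and $|\E_hS|=np_j|\int_Ih_j|>4\sqrt{L\lambda}$. By Bernstein's inequality, $|S|>2\sqrt{L\lambda}$ and $N(I)\le2\lambda$ with probability at least $1-C/n$. Then (\ref{scan}) holds for the observations in $I$.\hfill$\Box$

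\bigskip

\noindent The next lemma shows that a weak alternative, however irregular, cannot produce many more runs than the null hypothesis. For a constant $C_1$, let $\mathcal E$ be the event that all closed intervals $I\subset[0,1]$ satisfy
\[
|N(I)-\lambda|\le C_1\omega(\lambda),\qquad R(I)\le\nu\lambda+C_1\omega(\lambda).
\]
Let $\mathcal E'\subset\mathcal E$ be the event that they also satisfy $R(I)\ge\nu\lambda-C_1\omega(\lambda)$.

\begin{lem}\label{l2}
One can choose $C_1$ so that $\Pr_h(\mathcal E)\ge1-C/n$ for every weak $h$, and $\Pr_0(\mathcal E')\ge1-C/n$.
\end{lem}

\noindent\textit{Proof.} Take a Poisson process of rate $n$ on $[0,1]$, and independently give a point $x$ the label $j$ with probability $q_j(x)=p_j(1+h_j(x))$. Our data have the law of this process conditioned on the label counts being $n_1,\dots,n_k$. By Stirling's formula that event has probability at least $n^{-k/2}/C$. So it suffices to bound the failure probabilities by $Cn^{-k-1}$ in the Poisson model.

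Put $g=p_1h_1$. Counting pairs of consecutive points gives
\begin{align*}
\E R(I)&=n^2\iint_{I^2}e^{-n|x-y|}q_1(x)(1-q_1(y))\,dx\,dy\\
&=\nu\lambda+2(1-2p_1)\,n\int_Ig-n^2\iint_{I^2}e^{-n|x-y|}g(x)g(y)\,dx\,dy+O(1),
\end{align*}
because $n\int_a^be^{-n|x-y|}dy=2-e^{-n(x-a)}-e^{-n(b-x)}$ for $x\in[a,b]$. The kernel $e^{-n|x-y|}$ is positive definite. Hence $\E R(I)\le\nu\lambda+C\omega(\lambda)$ for weak $h$, and $\E R(I)=\nu\lambda+O(1)$ for $h=0$.

With probability $1-O(n^{-k-3})$, the Poisson variable $N(I)$ is within $C\omega(\lambda)$ of $\lambda$. Inserting a point increases $R(I)$ by $0$, $1$ or $2$. Thus $\E[R(I)\mid N(I)]$ is a $2$-Lipschitz function of $N(I)$. Given $N(I)$ the labelled points are i.i.d., so the bounded differences inequality puts $R(I)$ within $C\sqrt{LN(I)}$ of its conditional mean with probability $1-O(n^{-k-3})$. Therefore $|R(I)-\E R(I)|\le C\omega(\lambda)$ with probability $1-O(n^{-k-3})$.

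Take a union bound over the intervals with endpoints in $n^{-1}\mathbb Z$. Since $N$ and $R$ increase with $I$, the bounds extend to all intervals with a larger constant.\hfill$\Box$

\bigskip

\noindent For a constant $C_2$, put $B=C_2L^2$. With the convention $d_0=d_{n+1}=0$, define the non-random set
\[
\mathcal D=\big\{d\in\R^n:\ d_l-d_i\ge-B\sqrt{l-i}\,/n\ \textrm{ for }0\le i<l\le n+1\big\}.
\]
Every $d\in\mathcal D$ satisfies $|d_i|\le B/\sqrt n$.

\begin{lem}\label{l3}
On $\mathcal E$, both $U$ and $(i/n)_{i\le n}$ are placements of $w$. One can choose $C_2$ so that, on $\mathcal E'$, every placement $u$ satisfies $u-U\in\mathcal D$.
\end{lem}

\noindent\textit{Proof.} Let $1\le i<l\le n$, $m=l-i$ and $I=[U_i,U_l]$. Then $N(I)=m+1$ and $R(I)=r(i,l)$. On $\mathcal E$ we get $\lambda\le C(m+L)$, and hence $\omega(\lambda)\le C\omega(m)$ and $|\lambda-m|\le C\omega(m)$. So $r(i,l)$ is at most $\nu\lambda+C\omega(\lambda)$ and at most $\nu m+C\omega(m)$. For large $n$ these bounds are below $G(\lambda)$ and $G(m)$, which proves the first claim.

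Now work on $\mathcal E'$. Let $u$ be a placement, $d=u-U$ and $y=n(u_l-u_i)$, so that $n(d_l-d_i)=y-\lambda$. If $y<\lambda$, then
\[
\nu\lambda-C_1\omega(\lambda)\le r(i,l)\le\nu y+L\sqrt\lambda+L^2 .
\]
In all cases, therefore, $\lambda-y\le CL^2\sqrt m$. The intervals $[0,U_1]$ and $[U_n,1]$ each contain one point, so $d_1\ge-CL/n$ and $-d_n\ge-CL/n$. Adding these inequalities covers $i=0$ and $l=n+1$.\hfill$\Box$

\bigskip

\noindent The last lemma shows that maximizing over $\mathcal D$ gains little. Functions on $[0,1]$ are extended to $\R$ by their values at the endpoints.

\begin{lem}\label{l4}
Let $h$ be a profile and $q_j=p_j(1+h_j)$. Let $f_1,\dots,f_k$ be $\zeta$-Lipschitz functions, with $0<\zeta L^4\le1$, such that
\begin{equation}\label{drift}
\sum_jq_j(x)\big(f_j(y)-f_j(x)\big)\le0\qquad\textrm{for all }x,y\in[0,1].
\end{equation}
Put $\Delta=\sup_{d\in\mathcal D}\sum_i\big(f_{w_i}(U_i+d_i)-f_{w_i}(U_i)\big)$. Then $\Delta\ge0$ and $\E_h(e^\Delta-1)\le C\zeta L^4$.
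\end{lem}

\noindent\textit{Proof.} We have $\Delta\ge0$ because $0\in\mathcal D$. Let $\epsilon_1,\dots,\epsilon_n$ be independent random signs. We first show that
\begin{equation}\label{rad}
\E\sup_{d\in\mathcal D}\Big|\sum_i\epsilon_id_i\Big|\le CBL^{3/2}.
\end{equation}
Let $t$ be the integer with $n<2^t\le2n$, set $d_i=0$ for $i>n$, and put $i_m=2^m\lfloor i/2^m\rfloor$. Then $d_i=\sum_{m=0}^{t-1}(d_{i_m}-d_{i_{m+1}})$. On the block $a2^m\le i<(a+1)2^m$, the $m$-th term equals $d_{a2^m}-d_{(a-1)2^m}$ if $a$ is odd, and $0$ otherwise.

The increments $d_{a2^m}-d_{(a-1)2^m}$, $1\le a\le2^{t-m}$, add up to zero, and each is at least $-B2^{m/2}/n$. Their absolute values therefore add up to at most $4B2^{-m/2}$. The largest absolute sum of signs over a block has expectation at most $C2^{m/2}\sqrt L$. So each $m$ contributes at most $CB\sqrt L$, and (\ref{rad}) follows.

Consider now $n$ independent uniform points, labelled independently with probabilities $q_j(x)$. Our data are obtained from them by conditioning on the label counts, an event of probability at least $n^{-k/2}/C$. In the unconditioned model, fix the points. The terms in $\Delta$ are then independent, and have nonpositive means by (\ref{drift}). The $i$-th term is a $\zeta$-Lipschitz function of $d_i$ that vanishes at $0$. For such functions $\phi_i$, the contraction principle \cite[Theorem 4.12]{lt} states that
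\[
\E\sup_{d}\Big|\sum_i\epsilon_i\phi_i(d_i)\Big|\le2\zeta\,\E\sup_d\Big|\sum_i\epsilon_id_i\Big| .
\]
By symmetrization and (\ref{rad}), the mean of $\Delta$ given the points is at most $Cz$, where $z=\zeta L^4$.

Changing one label changes $\Delta$ by at most $2\zeta B/\sqrt n$. The bounded differences inequality, followed by conditioning on the counts, gives for $x\ge1$ and large $n$
\[
\Pr\nolimits_h\big(\Delta>(C+x)z\big)\le Cn^{k/2}\exp\big(-x^2L^4/(2C_2^2)\big)\le e^{-x^2}.
\]
Hence $\E_he^{\Delta/z}\le C$. Since $z\le1$, convexity gives $e^\Delta-1\le z(e^{\Delta/z}-1)$, and the lemma follows.\hfill$\Box$

\bigskip

\noindent We shall also use the following consequence of the subadditivity of the squared Hellinger distance. If $h,g$ are profiles and $1+g_j\ge1/2$ for all $j$, then every test $\varphi$ satisfies
\begin{equation}\label{tv}
|\E_h\varphi-\E_g\varphi|\le C\sqrt n\,\max_j\|h_j-g_j\|_2 .
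\end{equation}

\subsection{Proof of Theorem \ref{adm}}

\noindent We ignore samples with ties, which have probability zero. A \emph{half-space} is a set $\{S>c\}$, where $S=\sum_{j,m}g_j(X^{(j)}_m)$ and the $g_j:\mathcal X\to[-\infty,\infty)$ are Borel functions with finitely many values.

\bigskip

\noindent\textit{Step 1}: the rejection region is a countable union of half-spaces. Consider a sample whose word $w$ has a placement $u$ with $F(u,w)>0$. Restrict $F$ to the measures carried by $\{u_1,\dots,u_n\}$. This is a finite convex function in finite dimension, so it has a supporting affine function: there are numbers $f_j(u_i)$ and $c$ such that
\[
F(\mu)\ge\sum_j\int f_j\,d\mu_j-c ,
\]
with equality at $(u,w)$.

Cut $\R$ at rational points into consecutive intervals $I_1,\dots,I_n$, so that $I_i$ contains the $i$-th value of $\kappa$ in the sample. For $\kappa(x)\in I_i$, put $g_j(x)=f_j(u_i)$ if $j$ has the colour of $w_i$, and $g_j(x)=-\infty$ otherwise. The half-space $\{S>c\}$ contains the given sample.

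Take any sample in this half-space, with word $w'$. Let $I_{\sigma(i)}$ be the interval containing its $i$-th value of $\kappa$. Then $\sigma$ is nondecreasing, and $w'_i$ has the colour of $w_{\sigma(i)}$. So $w'_i,\dots,w'_l$ has at most $r(\sigma(i),\sigma(l))$ colour changes, and $u'_i=u_{\sigma(i)}$ is a placement of $w'$. Moreover $F(u',w')\ge S-c>0$. The half-space therefore lies in the rejection region.

Next suppose that (\ref{scan}) holds for a block of length $m$ and sum $A$. We have $\max_\theta(\theta A-m\theta^2/8)=2A^2/m>4L$. Take the maximizing $\theta$, and an interval $I$ with rational endpoints that contains exactly this block. Put
\[
g_a(x)=(\theta e_j(a)-\theta^2/8)\ind\{\kappa(x)\in I\},\qquad c=4L .
\]
This half-space contains the sample, and by the same identity the scan rejects throughout it. There are finitely many words and countably many choices of rational points, so countably many half-spaces suffice.

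\bigskip

\noindent\textit{Step 2}: the argument of \cite{birnbaum} and \cite{stein}. Let $\psi'$ be at least as good as $\psi=\psi_F$ in the sense of Section 2. Every null point is a limit of alternatives in total variation, so $\E\psi'\ge\E\psi$ for all atomless laws.

Fix an atomless law $Q$ and a half-space $H=\{S>c\}$ from Step 1 with $Q^n(H)>0$. For $t>0$, take $d\P_j$ proportional to $e^{tg_j}dQ$. Then $\int(\psi'-\psi)e^{t(S-c)}dQ^n\ge0$. Since $\psi=1$ on $H$ and $e^{t(S-c)}\le1$ outside $H$,
\[
\int_H(1-\psi')e^{t(S-c)}\,dQ^n\le1 .
\]
Letting $t\to\infty$ shows that $\psi'=1$ almost everywhere on $H$. Hence $\psi'\ge\psi$ $Q^n$-almost everywhere, and the null constraint at $Q$ forces equality. Any $\P_1,\dots,\P_k$ are dominated by their average $Q$, so the two power functions coincide.

\bigskip

\noindent\textit{Step 3}: consistency. Under a fixed alternative, the distribution functions of $\kappa$ under two of the laws differ at some point, by $c>0$ say. Then $|\int_0^xh_j|\ge c/2$ for some $j$ and $x$. So $h$ is not weak for large $n$, and Lemma \ref{l1} applies.\hfill$\Box$

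\subsection{Proof of Theorem \ref{main}}

\noindent We may assume that $\eta^{1/8}L^3$ is below any given positive constant. Otherwise the power bound is trivial for large $C$, and $F\equiv-1$ gives level $\alpha$ by Lemma \ref{l1}. Put
\[
\varepsilon=\eta^{1/4},\qquad\tau=(n\eta^2)^{-1/3}\in[n^{-1/3},1],\qquad\delta=\tau\varepsilon^2 .
\]
Then $n\eta^2\tau^3=1$ and $n\delta^3=\varepsilon^{-2}$.

\bigskip

\noindent\textit{Step 1}: reduction to finitely many profiles that vanish on $[0,\delta]$. Let $h\in\Theta_n(\eta)$ be weak. Extend it by reflection at $0$ and $1$, and let $\tilde h$ be its moving average over centred windows of length $n^{-1/2}$. Then $\tilde h$ is an $\eta$-Lipschitz profile and $\|h_j-\tilde h_j\|_\infty\le\eta n^{-1/2}$. By weakness, its averages over intervals of length $\tau$ are at most $C\sqrt L\,\eta\tau$ in absolute value. Hence $\|\tilde h_j\|_\infty\le C\sqrt L\,\eta\tau$.

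Let $\chi$ be $0$ on $[0,\delta]$, $1$ on $[2\delta,1]$ and linear in between. Put
\[
h_j^*=\chi\cdot(\tilde h_j-c_j),\qquad c_j=\int\chi\tilde h_j\Big/\int\chi .
\]
We have $|c_j|\le4\delta\|\tilde h_j\|_\infty$. So $h^*$ is a profile with $|h_j^*|\le1/2$ that vanishes on $[0,\delta]$. Its Lipschitz constant is at most $C\sqrt L\,\eta\tau/\delta=C\sqrt L\,\varepsilon^2$, and $\sqrt n\,\|h_j-h_j^*\|_2\le C\sqrt L\,\varepsilon$.

The profiles $h^*$ form a totally bounded set for the supremum norm. By (\ref{tv}) this set has a finite subset $\mathcal N$ with the following property: for every weak $h\in\Theta_n(\eta)$ there is $g\in\mathcal N$ such that
\begin{equation}\label{net}
|\E_h\varphi'-\E_g\varphi'|\le C\sqrt L\,\varepsilon\qquad\textrm{for all tests }\varphi' .
\end{equation}

\bigskip

\noindent\textit{Step 2}: a smoothed Bayes test that matches $\varphi$. For $g\in\mathcal N$, put
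\[
\Lambda_g(u,w)=\prod_i\big(1+g_{w_i}(u_i)\big)=\exp\sum_j\int\log(1+g_j)\,d\mu_j .
\]
This is a criterion, and $\Lambda_g(U,w)$ is the likelihood ratio of $g$ to $0$. For $a_g\ge0$ and $b\ge0$, let $Y=\sum_ga_g\Lambda_g-b$. Inside expectations and probabilities, criteria are evaluated at $(U,w)$.

Let $\Phi$ be the standard normal distribution function and $\Psi(y)=\int_{-\infty}^y\Phi$. We minimize
\begin{equation}\label{dual}
J(a,b)=\E_0\big[\Psi(Y)-\varphi Y\big]+\varepsilon\Big(b+\sum_ga_g\Big)
\end{equation}
over nonnegative $a_g$ and $b$. Since $\Psi(y)\ge\max(y,0)$, the first term is nonnegative. Also $J(0,0)<1$. So a minimizer exists and satisfies $\sum_ga_g\le1/\varepsilon$. All partial derivatives of $J$ are nonnegative there, which means that
\begin{equation}\label{kkt}
\E_0\Phi(Y)\le\E_0\varphi+\varepsilon,\qquad\E_g\Phi(Y)\ge\E_g\varphi-\varepsilon\quad(g\in\mathcal N).
\end{equation}

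\bigskip

\noindent\textit{Step 3}: removal of the randomization. The test $\Phi(Y)$ rejects when $Y$ plus an independent standard normal variable is positive. We obtain such a variable from the observations in $[0,\delta]$. Put
\[
\xi(u,w)=\frac{2}{\sqrt{\nu n\delta}}\sum_ie_1(w_i)\sin(2\pi u_i/\delta)\ind\{u_i\le\delta\},\qquad F=Y+\xi .
\]
Since $\xi$ is linear in the measures $\mu_j$, $F$ is a criterion.

Let $g\in\mathcal N\cup\{0\}$. Condition on which observations fall in $[0,\delta]$ and on the values of the others. This fixes $Y$, and the remaining observations are independent and uniform on $[0,\delta]$. So $\xi$ is a sum of independent centred terms bounded by $C(n\delta)^{-1/2}$. Its conditional variance is
\[
V=\frac2{\nu n\delta}\sum_ie_1(w_i)^2\ind\{U_i\le\delta\},
\]
which has mean $1$ and variance at most $C/(n\delta)$. We have $(n\delta)^{-1/2}\le\varepsilon$, so the Berry--Esseen theorem gives
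\begin{equation}\label{be}
\big|\Pr\nolimits_g(F>-t)-\E_g\Phi(Y+t)\big|\le C\varepsilon\qquad\textrm{for all }t\in\R .
\end{equation}

\bigskip

\noindent\textit{Step 4}: the power. Let $h\in\Theta_n(\eta)$. If $h$ is not weak, then $\E_h\psi_F\ge1-C/n$ by Lemma \ref{l1}. If $h$ is weak, then $U$ is a placement with probability at least $1-C/n$, by Lemmas \ref{l2} and \ref{l3}. Hence $\E_h\psi_F\ge\Pr_h(F>0)-C/n$. We now apply (\ref{net}), (\ref{be}), (\ref{kkt}) and (\ref{net}) again. In both cases,
\begin{equation}\label{power}
\E_h\psi_F\ge\E_h\varphi-C\sqrt L\,\varepsilon .
\end{equation}

\bigskip

\noindent\textit{Step 5}: the size. For $g\in\mathcal N$, apply Lemma \ref{l4} with the profile $g$ and $f_j=\log(1+g_j)$, and call the supremum $\Delta_g$. Here $\zeta=C\sqrt L\,\varepsilon^2$. Condition (\ref{drift}) holds because $\log z\le z-1$ bounds its left side by $\sum_jp_j(g_j(y)-g_j(x))=0$.

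Apply the lemma also with the profile $0$ and the functions that define $\xi$, and call the supremum $\Delta_\xi$. Here $\zeta=C(n\delta^3)^{-1/2}=C\varepsilon$, and (\ref{drift}) holds because $\sum_jp_je_1(j)=0$. In both cases $\zeta L^4\le1$, since $\varepsilon\le L^{-6}$.

By Lemma \ref{l3}, on $\mathcal E'$ every placement $u$ satisfies $F(u,w)\le F(U,w)+\Gamma$, where
\[
\Gamma=\sum_ga_g\Lambda_g(U,w)\big(e^{\Delta_g}-1\big)+\Delta_\xi\ \ge0 .
\]
Changing measure in each term gives
\[
\E_0\Gamma=\sum_ga_g\E_g\big(e^{\Delta_g}-1\big)+\E_0\Delta_\xi\le C\varepsilon L^{9/2}.
\]
Take $t=\varepsilon^{1/2}L^{9/4}$. Lemmas \ref{l1} and \ref{l2}, Markov's inequality, (\ref{be}) and (\ref{kkt}) yield
\begin{equation}\label{size}
\E_0\psi_F\le\frac Cn+\Pr\nolimits_0(F>-t)+\frac{\E_0\Gamma}t\le\E_0\varphi+C_3\eta^{1/8}L^3 ,
\end{equation}
where $C_3$ does not depend on $\varphi$.

\bigskip

\noindent\textit{Step 6}: conclusion. Put $\theta=C_3\eta^{1/8}L^3/\alpha$, which we may assume to be at most $1$. Carry out Steps 2 to 5 for the test $(1-\theta)\varphi$. By (\ref{size}) the size is at most $\alpha$. By (\ref{power}) the loss of power is at most $\theta+C\sqrt L\,\varepsilon\le C\eta^{1/8}L^3$. If $\varphi$ is a rank test, nothing in the construction involves $\overline\P$.\hfill$\Box$

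\subsection{Proof of Theorem \ref{sharp}}

\noindent Let $K\ge\max(1,\eta)$, $m=\lceil K\sqrt n\rceil$ and $a=\eta/(4\pi K)$. The profile
\[
h_j(x)=an^{-1/2}e_1(j)\sin(2\pi mx)
\]
is $\eta$-Lipschitz. Put $W=n^{-1/2}\sum_ie_1(w_i)\sin(2\pi mU_i)$, which has null variance $\sigma^2=\nu/4$. Expand the likelihood ratio $\Lambda_h$ into orthogonal terms. This gives $\E_0(\Lambda_h-1-aW)^2\le e^{a^2\sigma^2}-1-a^2\sigma^2\le a^4$. Hence every test $\varphi'$ satisfies
\begin{equation}\label{lin}
|\E_h\varphi'-\E_0\varphi'-a\E_0(\varphi'W)|\le a^2 .
\end{equation}

Let $\varphi$ be the permutation test of exact size $\alpha$ that rejects for large $W$. Under $h=0$ the scores $\sin(2\pi mU_i)$ are bounded, and their empirical variance tends to $1/2$ in probability. By the permutation central limit theorem \cite{hs}, the conditional law of $W/\sigma$ given $U$ tends to $\mathcal N(0,1)$. Since $W$ is bounded in $L^2$, it follows that $\E_0(\varphi W)\ge c_0$ for large $n$, where $c_0>0$ depends only on $\alpha$ and $\rho$.

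Under $h=0$, $w$ is independent of $U$. With $b_i=\E_0\sin(2\pi mU_i)$, every rank test $\psi$ therefore satisfies
\[
|\E_0(\psi W)|^2\le\E_0\Big(n^{-1/2}\sum_ie_1(w_i)b_i\Big)^2\le\frac1n\sum_ib_i^2 .
\]
For $0<x<1$, the variable $\sqrt n(U_{\lceil nx\rceil}-x)$ tends in law to $\mathcal N(0,x(1-x))$. Convergence of characteristic functions and dominated convergence give
\[
\limsup_n\frac1n\sum_ib_i^2\le\int_0^1e^{-4\pi^2K^2x(1-x)}dx .
\]
Choose $K$ so large that this integral is less than $c_0^2/16$ and $a\le c_0/8$. Then (\ref{lin}) gives $\E_h\varphi-\E_h\psi\ge3ac_0/4-2a^2\ge ac_0/2$ for large $n$.\hfill$\Box$

\subsection{Proofs of the results of Section 4}

\noindent\textit{Proof of Corollary \ref{holder}.} After the transformation by $\overline F$, case (i) is case (ii) with $d=1$ and the identity as the curve. The Hilbert curve $\gamma:[0,1]\to[0,1]^d$ preserves Lebesgue measure, is $1/d$-H\"older, and is one-to-one outside a null set. It maps the intervals of the grid of mesh $2^{-md}$ onto the dyadic cubes of side $2^{-m}$. Put $v_j=d\P_j/d\overline\P-1$. Then $h_j=v_j\circ\gamma\circ\overline F^{-1}$, and $\overline F$ is bi-Lipschitz on $[0,1]$.

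Suppose that $h$ is weak. Let $t$ be a power of $2$ within a factor $2$ of $n^{-1/(2s+d)}$. Every dyadic cube of side $t$ corresponds to an interval. By weakness, it contains a point at which
\[
|v_j|\le C\sqrt{L/(nt^d)}\le C\sqrt L\,t^s .
\]
Any $x\in[0,1]^d$ lies in a cube $Q\subset[0,1]^d$ made of $K^d$ such cubes, where $K$ is a constant to be chosen. The Taylor polynomial $P$ of $v_j$ at $x$, of degree $\lceil s\rceil-1$, is within $C(Kt)^s$ of $v_j$ on $Q$.

By equivalence of norms on polynomials, $\sup_Q|\nabla P|\le C_4(Kt)^{-1}\sup_Q|P|$, where $C_4$ depends only on $d$ and $s$. Take $K\ge2C_4\sqrt d$. Then $\sup_Q|P|$ is at most twice the maximum of $|P|$ over the selected points. Hence $|\nabla v_j(x)|=|\nabla P(x)|\le C\sqrt L\,t^{s-1}$.

It follows that every weak profile of the family lies in $\Theta_n(\eta)$ for some $\eta$ of order
\[
\sqrt L\,t^{s-1}n^{1/2-1/(2d)}\asymp\sqrt L\,n^{-8\beta}.
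\]
Since $0<8\beta<1/2$, Theorem \ref{main} applies for large $n$ and covers these profiles. Lemma \ref{l1} covers the others, and Theorem \ref{adm} gives admissibility.\hfill$\Box$

\bigskip

\noindent\textit{Proof of Corollary \ref{local}.} Apply Theorems \ref{main} and \ref{adm} with $\eta=n^{-1/4}$. Regard the $v_{j,n}$ as elements of $L^2[0,1]$. Let $\Pi_m$ be the projection on the span of $\cos(\pi lx)$, $1\le l\le m$. For fixed $m$ and large $n$, the functions $n^{-1/2}\Pi_mv_{j,n}$ form a profile in $\Theta_n(\eta)$ and are bounded by $1/2$. By (\ref{tv}),
\[
\liminf_n(\E\psi_n-\E\varphi_n)\ge-C\sup_{j,n}\|v_{j,n}-\Pi_mv_{j,n}\|_2 .
\]
The $v_{j,n}$ have mean zero and lie in a compact set, so the right side tends to $0$ as $m\to\infty$.\hfill$\Box$

\bigskip

\noindent\textit{Proof of Theorem \ref{classical}.} The process $Z_u$ is linear in the measures $\mu_j$, so $F$ is a criterion. If $h$ is not weak, the scan rejects with probability at least $1-C/n$. If $h$ is weak, $(i/n)_i$ is a placement with probability at least $1-C/n$, and then $\psi_F\ge\varphi$. This proves the first bound.

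On $\mathcal E'$, Lemma \ref{l3} and the bound on $N([0,U_i])$ give $|u_i-i/n|\le CL^2/\sqrt n$ for every placement. So $\sqrt n(Z_u(x)-Z(x))$ is, up to sign, a sum of $e(w_i)$ over at most $CL^2\sqrt n$ consecutive indices. If the scan does not reject, it follows that $\|Z_u-Z\|_\infty\le Cn^{-1/4}L^{3/2}$. The second bound follows from the Lipschitz property of $T$ and Lemmas \ref{l1} and \ref{l2}.\hfill$\Box$

\end{document}
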